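# The Grassmannian Barycenter Is the Only Tractable Principal-Angle Estimator of a Shared Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge transfer across principal component analysis (PCA) studies begins by fitting one shared subspace to the subspaces reported by the studies. The Grassmannian barycenter does this with one eigendecomposition, whereas its robust variants are computed by local search. We ask whether any other score of the principal angles can be optimized efficiently. For all fixed ranks and all monotone scores in a class containing the continuous subanalytic functions, we prove a dichotomy. Either the score is an affine function of the barycenter's score, or optimizing it to inverse-polynomial accuracy is NP-hard under randomized reductions. The hard side contains the Karcher mean, the flag median, and the Huber and Tukey variants. For the rectified problem that Li, Qin, He, Zhou and Zhang use to select informative sources, we also determine the cost of accuracy. A list of $2^{O(1/\varepsilon)}$ starting points, read off the average projector, contains an $\varepsilon$-maximizer for every threshold. The problem is NP-hard under deterministic reductions, and the order of this exponent is optimal under Gap-ETH.

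## 1 Introduction

Averaging subspaces is a basic step in distributed and transfer PCA. Fan et al. (2019) combine local estimates through the leading eigenvectors of their average projector. Li et al. (2024) use this construction, which they call the Grassmannian barycenter (GB), to extract a subspace shared by a target study and several sources. To discard uninformative sources they rectify its objective. They show that the oracle estimator is, with high probability, a local maximum of the rectified objective, and they recommend trying several initializations.

One may suspect that the loss of a global algorithm is an accident of that particular rectification. A smoother truncation, a Huber loss or another metric might keep the computational advantage of the GB. In this article we show that none of them does, unless NP = RP.

### 1.1 Subspace aggregation framework

Let $\mathcal G(p,s)$ be the set of rank-$s$ orthogonal projectors on $\mathbb R^p$. Fix integers $1\le s\le r$, where $s$ is the shared dimension. Study $k\in\{0,\dots,K\}$ supplies a projector $P_k$ of rank between $s$ and $r$ and a weight $w_k\ge0$, with $\sum_k w_k=1$. Both $p$ and $K$ may grow.

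The GB maximizes $\sum_k w_k\operatorname{tr}(P_kP)$ over $P\in\mathcal G(p,s)$. It projects onto the leading $s$ eigenvectors of $\bar P=\sum_k w_kP_k$. The rectified problem of Li et al. (2024) maximizes
$$
F_\tau(P)=w_0\operatorname{tr}(P_0P)+\sum_{k=1}^K w_k\max\{\operatorname{tr}(P_kP),\tau\},\qquad \tau\in[0,s]. \tag{1}
$$

Write $P=VV^\top$ with $V^\top V=I_s$. The eigenvalues $c_1,\dots,c_s$ of $V^\top P_kV$ are the squared cosines of the principal angles. For given ranks, every orthogonally invariant measure of agreement between two subspaces is a symmetric function $f(c_1,\dots,c_s)$, which we call a *score*. Applying $f$ to a symmetric matrix through its eigenvalues, we study the maximization of
$$
F(P)=\sum_k w_k\,f(V^\top P_kV),\qquad P=VV^\top\in\mathcal G(p,s). \tag{2}
$$
The GB has the score $\sum_i c_i$. Our question is which other scores make (2) tractable.

### 1.2 Closely related works and our contributions

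The hardness results we know of concern particular scores. For $r=s=1$ and $f(c)=\sqrt c$, problem (2) is $\ell_1$ projection pursuit, which is NP-hard (McCoy and Tropp, 2011). Mixon et al. (2026) prove the corresponding statement for Fréchet means in $\mathbb R^d/\pm$. Peregudin (2026) finds sharp multiplicative approximation thresholds for power means of common-subspace volumes. For those scores, these works give deterministic reductions or larger gaps than ours.

For fitting a subspace of growing dimension to points, Deshpande et al. (2011) and Clarkson and Woodruff (2015) show that the square is the only tractable power $q\ge1$ of the distance. Hardt and Moitra (2013) study the conflict between robustness and efficiency in subspace recovery. Lai et al. (2024) prove hardness for arbitrary quadratic functions of $P$. Their objective may be designed freely, whereas in (2) the score is prescribed and only the data and their nonnegative weights may be chosen. Problem (1) resembles kernel mode finding, for which Luo et al. (2023) give dimension reductions and a hardness result for the box kernel.

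Our first contribution classifies a whole class of scores at every pair of fixed ranks. The scores need not be homogeneous, convex, smooth, strictly monotone or additive over the angles. Our second contribution is a global algorithm for (1), with a matching conditional lower bound.

We borrow the use of the Motzkin–Straus identity for quartic and biquadratic optimization (Gurvits, 2003; Ling et al., 2009; Lai et al., 2024). The work here is to produce those objectives from an arbitrary prescribed score. Our algorithm uses the standard lattice covering of an $\ell_1$ ball.

### 1.3 Organization and notations

Section 2 gives the algorithm, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary material.

Eigenvalues $\lambda_i(\cdot)$ are in nonincreasing order, $A\oplus B$ is a block diagonal matrix, and $t_+=\max(t,0)$. An *$\varepsilon$-maximizer* has value within an additive $\varepsilon$ of the maximum. The independence number of a graph $G$ is $\alpha(G)$. Implicit constants may depend on $f,r,s$, but not on the input.

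## 2 Methodology

For $S\subseteq\{1,\dots,K\}$ let $M_S=w_0P_0+\sum_{k\in S}w_kP_k$. Then
$$
F_\tau(P)=\max_S\Big\{\operatorname{tr}(M_SP)+\tau\sum_{k\ge1,\;k\notin S}w_k\Big\}. \tag{3}
$$
One iteration of the rectified Grassmannian K-means procedure of Li et al. (2024) selects $S=\{k\ge1:\operatorname{tr}(P_kP)\ge\tau\}$ and replaces $P$ by the leading rank-$s$ projector of $M_S$. By (3), this never decreases $F_\tau$.

There are $2^K$ matrices $M_S$, but all satisfy $M_S\preceq\bar P$, and $\operatorname{tr}\bar P\le r$. Their scaled eigenvectors therefore lie in one small ellipsoid, which can be searched directly.

**Algorithm 1** (Global search for the rectified problem).

*Input:* $(P_k,w_k)_{k=0}^K$, $s$, $\tau$, $\varepsilon$.

1. *Spectral step.* Put $d=\lceil 2rs/\varepsilon\rceil$. Compute the leading $\min(d,p)$ eigenvectors $\bar u_j$ of $\bar P$.
2. *Listing step.* Form all vectors $\sum_jm_j\bar u_j$ with integers $m_j$ satisfying $\sum_j|m_j|\le d$. For each $s$-tuple of these vectors, add to a list $\mathcal L_\varepsilon$ one rank-$s$ projector whose range contains the tuple.
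3. *K-means step.* Run one iteration from each member of $\mathcal L_\varepsilon$.

*Output:* the iterate with the largest value of $F_\tau$.

## 3 Computational Theory

Subspaces are specified by rational bases, and weights are rational. We call a problem *tractable* if a randomized algorithm finds an $\varepsilon$-maximizer with probability at least $2/3$, in time polynomial in the input length and $1/\varepsilon$.

### 3.1 General scores

**Assumption 1** (Admissible scores). The symmetric function $f:[0,1]^s\to\mathbb R$ satisfies the following.

- (a) It is nondecreasing in each argument.
- (b) It is Hölder continuous with some exponent $\nu\in(0,1]$.
- (c) For every $b\in[0,1]^{s-1}$ and $t_0\in[0,1)$, there is an integer $m\ge1$ such that $f(b,t)$ is a convergent power series in $(t-t_0)^{1/m}$ on a right neighborhood of $t_0$.

Part (a) says that closer subspaces never score less. Parts (b) and (c) hold for every continuous function with a subanalytic graph, by the Łojasiewicz inequality and Puiseux expansion (see Bierstone and Milman, 1988). They allow kinks, flat regions, rational powers and inverse trigonometric functions.

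**Theorem 1** (Dichotomy). *Fix $1\le s\le r$ and a score $f$ satisfying Assumption 1.*

*(a) If $f(c)=a_0+a_1\sum_ic_i$, then the GB maximizes (2), and the problem is tractable.*

*(b) Otherwise, finding an $\varepsilon$-maximizer of (2), with $1/\varepsilon$ polynomially bounded, is NP-hard under randomized reductions. This holds even with equal weights and all input ranks equal to $r$. The problem is then tractable only if $\mathrm{NP}=\mathrm{RP}$.*

We make three remarks. First, the size of the departure from linearity is irrelevant. A small kink anywhere suffices, and so does a linear combination of the *ordered* $c_i$ with unequal coefficients.

Second, monotonicity cannot simply be removed. Take $r=s=1$ and $f(c)=-(c-1/2)_+$. If $p\ge C\log(1/\varepsilon)$, a random direction is an $\varepsilon$-maximizer with probability at least $2/3$, by concentration on the sphere and Markov's inequality. Otherwise a grid of size $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ suffices. So this nonlinear score has a quasi-polynomial algorithm.

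Third, the accuracy in (b) must shrink with the input. Let $\Pi$ project onto the leading $d$ eigenvectors of $\bar P$, and let $W$ contain the next $s$. The matrix $V'=\Pi V+W\{V^\top(I-\Pi)V\}^{1/2}$ has orthonormal columns, and $\sum_kw_k\|P_k(V-V')\|_F^2\le4rs/d$. Restricting the search to these $d+s$ dimensions thus costs only $O(d^{-\nu/2})$.

**Corollary 1** (Means and medians). *Let $r=s\ge2$, let $q>0$ be rational, and denote the principal angles by $\theta_i$. Let $\operatorname{dist}$ be one of the following distances (see Ye and Lim, 2016).*

| Distance | Formula |
|---|---|
| chordal | $(\sum_i\sin^2\theta_i)^{1/2}$ |
| geodesic | $(\sum_i\theta_i^2)^{1/2}$ |
| Procrustes | $2(\sum_i\sin^2(\theta_i/2))^{1/2}$ |
| Binet–Cauchy | $(1-\prod_i\cos^2\theta_i)^{1/2}$ |
| Fubini–Study | $\arccos\prod_i\cos\theta_i$ |
| Asimov | $\max_i\theta_i$ |
| operator norm | $\max_i\sin\theta_i$ |

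*Unless $\mathrm{NP}=\mathrm{RP}$, minimizing $\sum_kw_k\operatorname{dist}(P_k,P)^q$ is tractable only for the chordal distance with $q=2$.*

This covers the Karcher mean and the flag median of Mankovich et al. (2022). Theorem 1 applies in the same way to Tukey's loss of the chordal distance, and to Huber's loss with a cutoff in $(0,\sqrt s)$.

### 3.2 The rectified problem

For (1) we can remove the randomness and identify the dependence on $\varepsilon$. Gap-ETH is the hypothesis that, for some $\gamma>0$, no $2^{o(n)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a $\gamma$ fraction of the clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Theorem 2** (Cost of rectification). *Fix $1\le s\le r$.*

*(a) The list $\mathcal L_\varepsilon$ has at most $8^{s\lceil2rs/\varepsilon\rceil}$ members and contains an $\varepsilon$-maximizer of $F_\tau$ for every $\tau$. Hence Algorithm 1 returns an $\varepsilon$-maximizer using $2^{O(1/\varepsilon)}\operatorname{poly}(K,p)$ arithmetic operations and eigendecompositions.*

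*(b) For every fixed rational $\tau\in(0,s)$, finding an $\varepsilon$-maximizer of $F_\tau$, with $1/\varepsilon$ polynomially bounded, is NP-hard under deterministic reductions. Under Gap-ETH it cannot be done in time $2^{o(1/\varepsilon)}$ times a polynomial in the input length.*

The same list supplies an initialization for the oracle estimator. The separation condition below is a sample version of the one used by Li et al. (2024).

**Corollary 2** (Reaching the oracle estimator). *Let $\mathcal I\subseteq\{1,\dots,K\}$ satisfy $\lambda_s(M_{\mathcal I})-\lambda_{s+1}(M_{\mathcal I})\ge\Delta>0$, and let $\hat P$ be the GB of the studies in $\{0\}\cup\mathcal I$. Suppose that for some $d_\tau>0$, the quantity $s-\operatorname{tr}(P_k\hat P)$ is at most $d_\tau/4$ for $k\in\mathcal I$ and at least $3d_\tau/4$ for the other sources. Put $\tau=s-d_\tau/2$ and $\varepsilon=\Delta d_\tau/100$. Then one K-means iteration from some member of $\mathcal L_\varepsilon$ selects exactly $\mathcal I$ and returns $\hat P$.*

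Thus $2^{O(1/(\Delta d_\tau))}$ starts suffice, whatever $K$ and $p$ are. The corollary places $\hat P$ among the iterates. It need not be the best iterate, since the other sources may form a larger cluster.

## 4 Discussion

Among admissible scores, tractability characterizes the Grassmannian barycenter, provided that $\mathrm{NP}\ne\mathrm{RP}$. This is a worst-case statement about optimizing (2). It does not exclude fast algorithms under a statistical model, or robust estimators defined in other ways. Two questions remain open here: whether Theorem 1(b) holds with deterministic reductions for every score, and how the optimal exponent in $1/\varepsilon$ depends on the score.

---

# Supplementary Material

## S1 Useful Results

**Proposition 1** (Motzkin and Straus, 1965). *For a graph $G$ with vertices $1,\dots,N$ and edge set $E$, let $Q(v)=\sum_iv_i^4+2\sum_{\{i,j\}\in E}v_i^2v_j^2$. Then $\min_{\|v\|=1}Q(v)=1/\alpha(G)$.*

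Consequently it is NP-hard to find a unit vector with
$$
Q(v)\le 1/\alpha(G)+1/(2N^2). \tag{S1}
$$
Moreover, any unit vector with $Q(v)<1/(k-1)$ certifies that $\alpha(G)\ge k$.

Put $B_{ij}=(e_ie_j^\top+e_je_i^\top)/\sqrt2$ for $i<j$. Let $\mathcal B_-$ list the matrices $e_ie_i^\top$ and the $B_{ij}$ of the edges. Let $\mathcal B_+$ list the $B_{ij}$ of the non-edges. Pad both lists with zero matrices to length $N^2$. All members have operator norm at most one, and for unit $v$,
$$
\sum_{B\in\mathcal B_-}(v^\top Bv)^2=Q(v),\qquad \sum_{B\in\mathcal B_+}(v^\top Bv)^2=1-Q(v). \tag{S2}
$$

**Proposition 2.** *Computing $\alpha(G)$ is NP-hard for graphs of maximum degree three (Garey et al., 1976). Under Gap-ETH there are constants $D,\gamma>0$ such that no $2^{o(N)}$-time algorithm finds an independent set of size at least $\alpha(G)-\gamma N$ in every $N$-vertex graph of maximum degree $D$.*

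The second statement is the standard consequence of the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Conventions.** Problem A *reduces to* problem B if an $\varepsilon$-maximizer for A can be computed in polynomial time using one call to B, with polynomially related size and accuracy. Weights need only be nonnegative with a polynomially bounded sum, since normalizing them rescales $\varepsilon$. Square roots, orthonormalizations, spectral decompositions and Gaussian samples are computed to inverse-polynomial precision. By Hölder continuity, this changes each objective uniformly by as small an inverse polynomial as we wish.

## S2 Proof of Theorem 1

Part (a) is Ky Fan's maximum principle, since monotonicity gives $a_1\ge0$.

For part (b), we introduce a more flexible problem $\mathsf R(f)$. Given $X_k\in\mathbb R^{p\times s}$ with $p\ge s$ and $\|X_k\|_2\le1$, it asks to maximize
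$$
\sum_kw_kf(X_k^\top PX_k),\qquad P\in\mathcal G(p,s).
$$
Note that $X^\top VV^\top X$ and $V^\top XX^\top V$ have the same eigenvalues. We use five lemmas, proved in Sections S2.1–S2.5. Assumption 1 is in force throughout.

**Lemma 1** (Contractions). *$\mathsf R(f)$ reduces to (2) with equal weights and all input ranks equal to $r$. The accuracy changes only by a constant factor.*

**Lemma 2** (Freezing the largest cosines). *Let $1\le m<s$, and let $b\in(0,1]^m$ and $0<c\le\min_ib_i$ be rational. Define $f_{b,c}(t)=f(b,ct)$ on $[0,1]^{s-m}$. Then $\mathsf R(f_{b,c})$ reduces to $\mathsf R(f)$ with the same accuracy.*

**Lemma 3** (Freezing arbitrary cosines). *Let $s\ge2$. Suppose that*
$$
t\mapsto f(b,t)\ \text{ is affine on }[0,\min_ib_i]\ \text{ for every }b\in[0,1]^{s-1}, \tag{S3}
$$
*and that $f(c,\dots,c)<f(1,\dots,1,c)$ for some $c\in(0,1)$. Then $\mathsf R(f(b,\cdot))$ reduces to $\mathsf R(f)$ for every rational $b\in[0,1]^{s-1}$.*

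**Lemma 4** (One angle). *If $s=1$ and $f$ is not affine, then $\mathsf R(f)$ is NP-hard under randomized reductions, and its tractability implies $\mathrm{NP}=\mathrm{RP}$.*

**Lemma 5** (Two angles). *The same conclusion holds if $s=2$ and $f=a_0+a_1(c_1+c_2)+a_2c_1c_2$ with $a_2\ne0$.*

Suppose $f$ is not of the form in part (a). By Lemma 1 it suffices to show that $\mathsf R(f)$ is hard. Lemma 4 settles $s=1$, so let $s\ge2$. The scores produced by Lemmas 2 and 3 inherit Assumption 1. Continuity allows us to take all frozen values rational.

*Case 1: (S3) fails.* Apply Lemma 2 with $m=s-1$ and $c=\min_ib_i$, and then Lemma 4.

*Case 2: (S3) holds, and $f(c,\dots,c)=f(1,\dots,1,c)$ for all $c$.* By monotonicity, $f$ depends only on its smallest argument. By (S3), $f=a_0+a_1\min_ic_i$, and $a_1>0$ because $f$ is not constant.

Given $x\in\mathbb R^p$ with $\|x\|\le1$, put $X=2^{-1/2}I_{s-1}\oplus x$. The range of any $P'\in\mathcal G(s-1+p,s)$ contains a unit vector $u$ in the summand $\mathbb R^p$. For every $x$,
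$$
\lambda_s(X^\top P'X)\le\min\{1/2,(x^\top u)^2\},
$$
with equality when $P'=I_{s-1}\oplus uu^\top$. So the one-angle problem with score $\min(1/2,t)$ reduces to $\mathsf R(f)$, and Lemma 4 applies.

*Case 3: the hypotheses of Lemma 3 hold, and some $f(b,\cdot)$ is not affine on $[0,1]$.* Apply Lemmas 3 and 4.

*Case 4: every $f(b,\cdot)$ is affine on $[0,1]$.* Then $f$ is a symmetric multi-affine polynomial of degree at least two. Its mixed derivative in the last two variables is a nonzero polynomial in the others. Choose a rational $b\in(0,1]^{s-2}$ at which it does not vanish. Lemma 2 with $m=s-2$ then gives a score covered by Lemma 5. For $s=2$, use Lemma 5 directly.

These cases are exhaustive. ∎

### S2.1 Proof of Lemma 1

Work in $\mathbb R^p\oplus(\mathbb R^r)^{\oplus n}$. For $1\le j\le n$, let $U_{kj}$ be the matrix with $r$ columns whose first block is $(X_k,0)$, whose $j$-th auxiliary block is $(I_s-X_k^\top X_k)^{1/2}\oplus I_{r-s}$, and whose other blocks vanish. Its columns are orthonormal. Give the projector $U_{kj}U_{kj}^\top$ the weight $w_k/n$.

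Split a candidate $V$ into blocks $V_0,V_1,\dots,V_n$. Then
$$
V^\top U_{kj}U_{kj}^\top V=V_0^\top X_kX_k^\top V_0+O(\|V_j\|_F),\qquad \sum_j\|V_j\|_F^2\le s.
$$
By Weyl's inequality, Hölder continuity and Jensen's inequality,
$$
F(VV^\top)=\sum_kw_kf(X_k^\top V_0V_0^\top X_k)+O(n^{-\nu/2}).
$$
Choose $P\in\mathcal G(p,s)$ whose range contains that of $V_0$. Since $V_0V_0^\top\preceq P$, the last sum is at most the $\mathsf R(f)$ value of $P$. Conversely, every $P\in\mathcal G(p,s)$ has the same value in both problems. Taking $n$ of order $\varepsilon^{-2/\nu}$ proves the reduction. Rounding the weights and repeating inputs makes the weights equal. ∎

### S2.2 Proof of Lemma 2

Replace each input $X$ by $X'=\operatorname{diag}(b)^{1/2}\oplus\sqrt c\,X$, with $b$ in nonincreasing order. The range of any $P'\in\mathcal G(m+p,s)$ meets $\mathbb R^p$ in dimension at least $s-m$. Let $P=VV^\top$ project onto an $(s-m)$-dimensional subspace of this intersection. Then
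$$
\lambda_i(X'^\top P'X')\le b_i\quad(i\le m),\qquad \lambda_{m+i}(X'^\top P'X')\le c\,\lambda_i(X^\top PX)\quad(i\le s-m).
$$
The first bound follows from $P'\preceq I$ and $c\le\min_ib_i$. The second is Cauchy interlacing, because $cV^\top XX^\top V$ is a compression, of codimension $m$, of the form $X'X'^\top$ on the range of $P'$.

Hence $f(X'^\top P'X')\le f_{b,c}(X^\top PX)$ for all inputs simultaneously. Equality holds at $P'=I_m\oplus P$. ∎

### S2.3 Proof of Lemma 3

We construct inputs whose total score is maximized exactly at the projectors $P_u=I_{s-1}\oplus uu^\top$, and takes the same value at all of them.

Take $c$ rational, and raise the first $s-1$ arguments of $f(c,\dots,c)$ to $1$, one at a time. For some $i\le s-1$, the function
$$
\psi(t,\omega)=f(\underbrace{1,\dots,1}_{i-1},t,\underbrace{c,\dots,c}_{s-1-i},\omega),\qquad t\in[c,1],\ \omega\in[0,c],
$$
has $\psi(\cdot,c)$ nonconstant. By Assumption 1(c), applied where its initial constant stretch ends, $\psi(\cdot,c)$ has a positive derivative on an open interval. Fix a rational $\theta\in(c,1)$ in that interval. Monotonicity then gives $\kappa>0$ with
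$$
\psi(\theta,c)-\psi(t,c)\ge\kappa(\theta-t),\qquad c\le t\le\theta.
$$

For $l\le s-1$, let $D_l$ be a nonnegative diagonal matrix whose squared entries are $i-1$ ones, one $\theta$ and $s-1-i$ copies of $c$, with $\theta$ in position $l$. For $j\le p$ put $A_{lj}=D_l\oplus\sqrt c\,e_j$.

Fix $P'\in\mathcal G(s-1+p,s)$ and a unit vector $u\in\mathbb R^p$ in its range. Let $\eta_l$ be the distance from the $l$-th basis vector of $\mathbb R^{s-1}$ to that range. Write $A=A_{lj}$, $\mu=\lambda_i(A^\top P'A)$ and $t=\max(\mu,c)\le\theta$.

We have $A^\top P'A\preceq A^\top A$ and $\lambda_s(A^\top P'A)\le cu_j^2$. Since $\psi$ is affine in $\omega$ by (S3),
$$
\begin{aligned}
f(A^\top P'A)&\le\psi(t,cu_j^2)=(1-u_j^2)\psi(t,0)+u_j^2\psi(t,c)\\
&\le\psi(\theta,cu_j^2)-\kappa u_j^2(\theta-t).
\end{aligned}\tag{S4}
$$

We next show that $\theta-t\gtrsim\eta_l^2$. The coordinates at which the diagonal matrix $A^\top A$ equals $\theta$ or $c$ span a space of dimension $s-i+1$. By Courant–Fischer, this space contains a unit vector $v=v_le_l+v'$, with $v'\perp e_l$, such that $\|P'Av\|^2\ge\mu$. Therefore
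$$
\theta-\mu\ge(\theta-c)\|v'\|^2+\|(I-P')Av\|^2.
$$
Also $\sqrt\theta\,|v_l|\eta_l\le\|(I-P')Av\|+\|v'\|$ and $\eta_l^2\le v_l^2\eta_l^2+\|v'\|^2$. These three inequalities give $\eta_l^2\lesssim\theta-\mu$. Since $\eta_l\le1$, we obtain $\eta_l^2\lesssim\min(\theta-\mu,\theta-c)=\theta-t$.

Sum (S4) over $l$ and $j$, and use $\|P'-P_u\|_F^2=2\sum_l\eta_l^2$. For some $\kappa'>0$,
$$
\Phi(P'):=\sum_{l,j}f(A_{lj}^\top P'A_{lj})\le\Phi^*-\kappa'\|P'-P_u\|_F^2,
$$
where $\Phi^*=(s-1)\sum_j\psi(\theta,cu_j^2)=\Phi(P_u)$. This number does not depend on $u$, because $\psi$ is affine in $\omega$ and $\sum_ju_j^2=1$.

Now let $H(u)=\sum_kw_kf(b,(x_k^\top u)^2)$ be an instance of $\mathsf R(f(b,\cdot))$. Use the inputs $\operatorname{diag}(b)^{1/2}\oplus x_k$ with weights $w_k$, and all the $A_{lj}$ with weight $L$. The new objective equals $H(u)+L\Phi^*$ at $P_u$. At $P'$ it is at most
$$
H(u)+L\Phi^*+\sup_{\eta\ge0}(C\eta^\nu-L\kappa'\eta^2)=H(u)+L\Phi^*+O(L^{-\nu/(2-\nu)}).
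$$
A polynomially large $L$ completes the reduction. ∎

### S2.4 Proof of Lemma 4

**Step 1: the first departure from a quadratic.** Put $\phi(t)=f(t^2)-f(0)$ on $[-1,1]$. The task is to maximize $\sum_kw_k\phi(x_k^\top u)$ over unit vectors $u$, where $\|x_k\|\le1$.

By Assumption 1(c), $\phi(t)/t^2$ has a limit in $[0,\infty]$ as $t\to0$. Let $a$ be this limit if it is finite, and $a=0$ otherwise. The even function $h(t)=\phi(t)-at^2$ is not identically zero. Let $t_0\in[0,1)$ be the largest number such that $h$ vanishes on $[0,t_0]$. Assumption 1(c) gives $a'\ne0$ and $q,\gamma>0$ with
$$
h(t)=a'(t-t_0)_+^q+O\big((t-t_0)_+^{q+\gamma}\big),\qquad 0\le t\le1. \tag{S5}
$$
If $t_0=0$, then $q\ne2$ by the choice of $a$. If $a'<0$, then $a>0$ by monotonicity.

**Step 2: available objectives.** A solver for $\mathsf R(f)$ can maximize
$$
\mathbb E\,h(x^\top u)+u^\top Mu \tag{S6}
$$
to inverse-polynomial accuracy. Here $x$ is any efficiently samplable vector in the unit ball. The matrix $M$ is any polynomially bounded symmetric matrix if $a>0$, and $M=0$ if $a=0$.

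Indeed, by Hoeffding's inequality and a net of the sphere, $O(\varepsilon^{-2}p\log(2/\varepsilon))$ samples approximate the expectation uniformly within $\varepsilon$, with probability at least $0.9$. If $a=0$, then $h=\phi$ and we are done.

If $a>0$, the sampled objective is an average of terms $\phi(x_k^\top u)$ plus a known quadratic form. After adding a multiple of $\|u\|^2=1$, this form is a nonnegative combination of terms $(e^\top u)^2$ with $\|e\|=1$. By (S5), each such term equals $\phi(\zeta e^\top u)/(a\zeta^2)+O(\zeta^{\gamma'})$ for some $\gamma'>0$. An inverse-polynomial $\zeta$ suffices.

**Step 3: encoding the graph.** Fix a sign $\sigma$, to be chosen below. Draw a uniform member of $\mathcal B_\sigma$, multiply it by an independent uniform sign, and call the result $B$. By (S2), for unit $v$,
$$
\mathbb E\,v^\top Bv=0,\qquad \sigma\,\mathbb E(v^\top Bv)^2=\text{const}-Q(v)/N^2. \tag{S7}
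$$
Given $B$, draw $y\sim\mathcal N(0,I_N+\delta B)$, where $\delta=\delta_0N^{-4}$ and $\delta_0\le1/2$ is a sufficiently small constant. Below, $g$ is standard normal. We choose $R\ge1$ polynomially large in $N$, and then $\xi>0$ polynomially small.

**Step 4: the case $t_0=0$.** Let $x=\xi y\,\mathbf 1\{\|y\|\le R\}$. By (S5) and Cauchy–Schwarz, uniformly in unit $u$,
$$
\xi^{-q}\,\mathbb Eh(x^\top u)=a'\,\mathbb E|y^\top u|^q+O\big(\xi^\gamma+\sqrt N/R\big).
$$
Choose $R,\xi$ so that $\xi R\le1$ and the error is at most $\delta^3$. Next,
$$
\begin{aligned}
\mathbb E|y^\top u|^q&=\mathbb E|g|^q\;\mathbb E(1+\delta u^\top Bu)^{q/2}\\
&=\mathbb E|g|^q\Big\{1+\tfrac{q(q-2)}8\delta^2\,\mathbb E(u^\top Bu)^2+O(\delta^3)\Big\}.
\end{aligned}
$$
Take $\sigma=\operatorname{sign}\{a'(q-2)\}$. By (S7), an $O(\delta^3)$-maximizer satisfies $Q(u)\le1/\alpha(G)+O(\delta N^2)$. This is (S1) for small $\delta_0$.

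**Step 5: the case $t_0>0$.** Take $\sigma=\operatorname{sign}a'$. Set $\beta=-5$ if $\sigma=+1$, and $\beta=1$ if $\sigma=-1$. In $\mathbb R^{N+1}$ let
$$
x=t_0(1+\beta\xi^2,\ \xi y)\,\mathbf 1\{\|y\|\le R\}.
$$
Since $t_0<1$, we have $\|x\|\le1$ when $\xi R$ is small. The objective is even, so write $u=(\sqrt{1-\xi^2\|z\|^2},\ \xi z)$ with $\|z\|\le1/\xi$. Put
$$
\ell=\beta-\|z\|^2/2+y^\top z.
$$

Suppose $\|y\|\le R$. There are two ranges of $z$.

- If $\|z\|\le4R$, then $|\ell|=O(R^2)$ and $x^\top u/t_0=1+\xi^2\ell+O(\xi^4R^4)$.
- If $\|z\|>4R$, then $\ell<0$ and $-\xi R\le x^\top u/t_0\le1+\xi^2(1-\|z\|^2/4)<1$. So $h(x^\top u)=0=\ell_+$.

In both ranges, (S5) gives $(t_0\xi^2)^{-q}h(x^\top u)=a'\ell_+^q+O(R^C\xi^{\gamma''})$ for constants $C,\gamma''>0$. Moreover $\ell\le1+\|y\|^2/2$ for every $z$, so the event $\|y\|>R$ contributes $O(N^C/R)$ to $\mathbb E\ell_+^q$.

Consequently, a polynomially bounded positive multiple of an objective (S6) is uniformly within $\delta^3$ of
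$$
H(z)=\sigma\,\mathbb E\ell_+^q-\lambda\|z\|^2.
$$
Here $\lambda=0$ if $\sigma=+1$. If $\sigma=-1$, then $a>0$, so we may choose any constant $\lambda>0$.

Write $z=\sqrt\rho\,v$ with $\|v\|=1$, and define $\Psi(\rho,\omega)=\mathbb E(\beta-\rho/2+\sqrt\omega\,g)_+^q$. Then
$$
H(z)=\sigma\,\mathbb E\,\Psi\big(\rho,\ \rho(1+\delta v^\top Bv)\big)-\lambda\rho.
$$
The second argument of $\Psi$ lies in $[\rho/2,2\rho]$. Uniformly over that range, $\Psi\to0$ as $\rho\to\infty$.

We claim that every $z$ within a small constant of the maximum has $\rho$ in a compact interval $J\subset(0,\infty)$, depending only on $q$ and $\sigma$, on which
$$
(\rho/2-\beta)/\sqrt\rho\ge3. \tag{S8}
$$

- Let $\sigma=+1$. Then $\Psi\to0$ also as $\rho\to0$, while $H$ is bounded below by a positive constant at $\rho=1$. This gives $J$. Further, $(\rho/2+5)/\sqrt\rho\ge\sqrt{10}$ for all $\rho>0$.
- Let $\sigma=-1$. Let $m>0$ be the minimum of $\Psi$ over $0\le\rho\le50$ and $\rho/2\le\omega\le2\rho$. Choose $\rho_1$ with $\Psi(\rho_1,\omega)\le m/4$ for $\omega\in[\rho_1/2,2\rho_1]$, and set $\lambda=m/(4\rho_1)$. Then $H\ge-m/2$ at $\rho=\rho_1$, while $H\le-m$ outside $J=[50,4\rho_1]$. Inequality (S8) holds for $\rho\ge50$.

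Differentiating the Gaussian density twice in its variance gives
$$
D(\rho):=\rho^2\,\partial_\omega^2\Psi(\rho,\rho)=\tfrac14\,\mathbb E\big[(\beta-\rho/2+\sqrt\rho\,g)_+^q\,(g^4-6g^2+3)\big].
$$
By (S8), only $g>3$ contributes, and there the quartic is positive. Hence $\min_JD>0$. Taylor's formula and (S7) give, uniformly for $\rho\in J$,
$$
H(\sqrt\rho\,v)=H_0(\rho)-\frac{\delta^2D(\rho)}{2N^2}\,Q(v)+O(\delta^3),
$$
where $H_0$ does not depend on $v$. Compare an $O(\delta^3)$-maximizer with the vector of the same length whose direction minimizes $Q$. This yields $Q(v)\le1/\alpha(G)+O(\delta N^2)$, which is (S1).

**Step 6: conclusion.** With probability at least $1/2$, both the sampling and the solver succeed, and we obtain (S1). We accept the statement $\alpha(G)\ge k$ only after checking $Q(v)<1/(k-1)$, so the error is one-sided.

The construction needs only $O(\log N)$ digits of finitely many real constants determined by $f$. Even if these constants are not computable, we can try all polynomially many digit strings and check each output. A polynomial-time solver therefore places the independent set problem in RP. ∎

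### S2.5 Proof of Lemma 5

Write $P=v_1v_1^\top+v_2v_2^\top$ and $\Omega=v_1v_2^\top-v_2v_1^\top$. For an orthonormal pair $X=(x,x')$,
$$
f(X^\top PX)=a_0+a_1\operatorname{tr}(XX^\top P)+a_2(x^\top\Omega x')^2.
$$
An input $(e,0)$ contributes $a_0+a_1e^\top Pe$. Adding such inputs completes the linear part of any objective to a multiple of $\operatorname{tr}P=2$, which is constant.

The quantities $(x^\top\Omega x')^2$ sum to one over the unordered pairs of any orthonormal basis. If $a_2<0$, we extend each desired pair to a basis and use all the other pairs in its place. Thus, for either sign of $a_2$, we can maximize any nonnegative combination of terms $(x^\top\Omega x')^2$.

Work in $\mathbb R^N\oplus\mathbb R^N$ and write $v_i=(y_i,z_i)$. The upper right block of $\Omega$ is $M=y_1z_2^\top-y_2z_1^\top$. Since $I\pm B\succeq0$, spectral decomposition shows that
$$
T(M)=\tfrac12\sum_{B\in\mathcal B_+}\sum_{\pm}\operatorname{tr}\{(I\pm B)M(I\pm B)M^\top\}
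$$
is such a combination.

The function $\sqrt T$ is a seminorm, and $\|y_1\|\|z_2\|+\|y_2\|\|z_1\|\le1$ by Cauchy–Schwarz. Normalize the pairs $(y_1,z_2)$ and $(y_2,z_1)$, replacing a zero vector by any unit vector. One of the two resulting pairs $(y,z)$ satisfies
$$
T(M)\le T(yz^\top)=N^2+\sum_{B\in\mathcal B_+}(y^\top By)(z^\top Bz)\le N^2+1-\min\{Q(y),Q(z)\},
$$
where the last step uses (S2).

The value $N^2+1-1/\alpha(G)$ is attained at $v_1=(v,0)$ and $v_2=(0,v)$, with $v$ minimizing $Q$. So a $1/(2N^2)$-maximizer of $T$ yields a vector satisfying (S1), which is checked as in Step 6 above. ∎

## S3 Proof of Corollary 1

As a function of $c_i=\cos^2\theta_i$, each score $-\operatorname{dist}^q$ is symmetric, nondecreasing, continuous and subanalytic. It has the form in Theorem 1(a) only if $\operatorname{dist}^q$ is proportional to $\sum_i\sin^2\theta_i$.

At the angles $(\theta,0,\dots,0)$, each listed distance equals $\theta$, $2\sin(\theta/2)$ or $\sin\theta$. Proportionality forces $q=2$ and leaves only the chordal, Binet–Cauchy and operator norm distances. The squares of the last two are $1-\prod_ic_i$ and $1-\min_ic_i$. Neither is affine when $s\ge2$. ∎

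## S4 Proof of Theorem 2

### S4.1 The upper bound

There are at most $2^d\binom{2d}d\le8^d$ vectors $m\in\mathbb Z^d$ with $\|m\|_1\le d$. This bounds the size of the list. The approximation guarantee follows by applying the next lemma to $M_S$, where $S$ is optimal in (3) at a maximizer of $F_\tau$.

**Lemma 6.** *If $0\preceq M\preceq\bar P$, then some $P\in\mathcal L_\varepsilon$ satisfies $\operatorname{tr}(MP)\ge\sum_{i\le s}\lambda_i(M)-\varepsilon$.*

*Proof.* Let $y_1,\dots,y_s$ be orthogonal leading eigenvectors of $M$, scaled so that $\|y_i\|^2=\lambda_i(M)$. Since $y_iy_i^\top\preceq\bar P$, we have $y_i=\bar P^{1/2}z_i$ with $\|z_i\|\le1$. The coordinates of $y_i$ in the eigenbasis of $\bar P$ therefore satisfy
$$
\sum_j|y_{ij}|\le(\operatorname{tr}\bar P)^{1/2}\le\sqrt r,\qquad \sum_{j>d}y_{ij}^2\le r/d.
$$
The second bound uses $\lambda_j(\bar P)\le r/j$.

Delete the coordinates after the $d$-th, and round the others toward zero to multiples of $\sqrt r/d$. The result $y_i'$ is a multiple of a listed vector, and $\|y_i-y_i'\|^2\le2r/d$. Some $P\in\mathcal L_\varepsilon$ has all the $y_i'$ in its range. For this $P$,
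$$
\operatorname{tr}(MP)\ge\sum_{i\le s}\|Py_i\|^2\ge\sum_{i\le s}\lambda_i(M)-2rs/d.\qquad∎
$$

### S4.2 The lower bounds

Choose a rational $c\in(0,1]$ with $(s-1)c<\tau<sc$, and put $\tau_1=\tau/c-(s-1)\in(0,1)$. The score $f=\max(\sum_ic_i,\tau)$ satisfies
$$
f(c,\dots,c,ct)=\tau+c(t-\tau_1)_+.
$$
Apply Lemma 2, or merely rescale the inputs if $s=1$, and then Lemma 1. Add an arbitrary target whose weight is a small multiple of $\varepsilon$. These steps are deterministic and change the accuracy by a constant factor. It therefore suffices to treat the objective
$$
\frac1N\sum_{k=1}^N\big((x_k^\top u)^2-\tau_1\big)_+,\qquad \|u\|=1. \tag{S9}
$$

Let $G$ have $N$ vertices, degrees at most $D$, and adjacency matrix $A$. Put
$$
\kappa=\frac{\min(\tau_1,1-\tau_1)}{2D},\qquad \beta=\frac{\kappa\tau_1^2}{2N},\qquad \tau_2=\tau_1+\beta,
$$
$$
\Gamma=\tau_2\mathbf 1\mathbf 1^\top+(1-\tau_2)I-\kappa A.
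$$
Since $1-\tau_2\ge\kappa D$, the matrix $\Gamma$ is positive semidefinite with unit diagonal. Let $x_1,\dots,x_N$ be unit vectors with Gram matrix $\Gamma$.

Fix a vertex set $S$ with $m\ge1$ vertices and $e(S)$ internal edges. Then $\max_u\sum_{k\in S}(x_k^\top u)^2=\lambda_1(\Gamma_{SS})$. All entries of $\Gamma$ lie in $[\tau_1/2,1]$. Any two entries of the unit Perron vector $v$ of $\Gamma_{SS}$ thus have ratio at least $\tau_1/2$, so each entry is at least $\tau_1/(2\sqrt m)$. Hence $\kappa v^\top A_{SS}v\ge\beta e(S)$, and
$$
\lambda_1(\Gamma_{SS})-\tau_1m\le1-\tau_2+\beta\{m-e(S)\}, \tag{S10}
$$
with equality when $S$ is independent. In particular, the maximum of (S9) is at least $\{1-\tau_2+\beta\alpha(G)\}/N$.

Let $u$ be an $\varepsilon$-maximizer of (S9), and let $S=\{k:(x_k^\top u)^2>\tau_1\}$. Then $N$ times its value is at most the right side of (S10). This also holds if $S$ is empty. It follows that
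$$
|S|-e(S)\ge\alpha(G)-\frac{\varepsilon N}\beta=\alpha(G)-\frac{2\varepsilon N^2}{\kappa\tau_1^2}.
$$
Deleting one endpoint of each internal edge leaves an independent set of at least this size.

Taking $\varepsilon$ to be a small multiple of $N^{-2}$ gives a maximum independent set, which proves NP-hardness. Taking $\varepsilon=\gamma\kappa\tau_1^2/(2N)$ gives an independent set of size at least $\alpha(G)-\gamma N$. An algorithm with running time $2^{o(1/\varepsilon)}$ times a polynomial would find it in time $2^{o(N)}$, contradicting Proposition 2. ∎

## S5 Proof of Corollary 2

Let $P\in\mathcal L_\varepsilon$ be given by Lemma 6 for $M=M_{\mathcal I}$. Expanding in an eigenbasis of $M$ gives
$$
\varepsilon\ge\operatorname{tr}\{M(\hat P-P)\}\ge\Delta\{s-\operatorname{tr}(P\hat P)\}=\tfrac\Delta2\|P-\hat P\|_F^2.
$$
Thus $\|P-\hat P\|_F\le\sqrt{d_\tau/50}$.

The function $\{s-\operatorname{tr}(P_kP)\}^{1/2}=\|(I-P_k)P\|_F$ is 1-Lipschitz in $P$, and
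$$
\sqrt{1/4}+\sqrt{1/50}<\sqrt{1/2}<\sqrt{3/4}-\sqrt{1/50}.
$$
So $\operatorname{tr}(P_kP)>\tau$ for $k\in\mathcal I$, and $\operatorname{tr}(P_kP)<\tau$ for the other sources. The iteration selects $\mathcal I$ and returns $\hat P$. ∎
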